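# Convergence and non-convergence of saddle-point type methods for generalized fractional programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask whether gradient methods find the saddle points of the Lagrangian of a generalized fractional program. For linear ratios on a simplex, with at least three ratios and three variables, we prove that the extragradient method with small steps converges for all numerators and all starting points if and only if the denominators are one common constant. With five ratios and five variables, we construct a single problem on which every constant step size fails from an open set of starting points. This answers in the negative an open problem of Daskalakis, Foster and Golowich on von Neumann's ratio game. We also give problems with three ratios on which dual-averaging methods, with any regularizers and any bounded nonsummable steps, drive the objective to its maximum from an open set of initial scores. For smooth convex problems, a simple modification restores convergence of the duality gap to zero.

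*Keywords:* Generalized fractional programming; Saddle points; Ratio games; Extragradient method; Mirror methods; Resonance

## 1. Introduction

We are concerned with the generalized fractional programming problem

$$
\text{(P)}\qquad \bar\theta=\min_{x\in K}\varphi(x),\qquad \varphi(x)=\max_{1\le j\le p}\frac{f_j(x)}{g_j(x)},
$$

where $K\subset\mathbb R^n$ is nonempty, compact and convex, the functions are continuously differentiable, and $g_j>0$ on $K$. Let $F=(f_j)$ and $G=(g_j)$, and let $\Delta_p$ be the unit simplex of $\mathbb R^p$. On $Z=K\times\Delta_p$, put

$$
GL(x,u)=\frac{u^TF(x)}{u^TG(x)},\qquad \operatorname{gap}(x,u)=\varphi(x)-\min_{x'\in K}GL(x',u).
$$

The gap is continuous and nonnegative, and it vanishes exactly at the saddle points of $GL$.

In [1], von Neumann proved that a saddle point exists when

$$
K=\Delta_n,\qquad GL(x,u)=\frac{x^TRu}{x^TSu}, \tag{1.1}
$$

where $R,S$ are $n\times p$ matrices and $S$ has positive entries. This case is called the *ratio game*. Crouzeix et al. [2] developed the duality theory of linear problems. Later, Yang et al. [3], building on work of Xu and of Chandra and Kumar, obtained duality theorems and $GL$-saddle points under generalized subconvexlikeness.

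Since Arrow et al. [4], a main use of saddle-point criteria has been to solve a program by descending in $x$ and ascending in $u$. Let $X=(-\nabla_xGL,\nabla_uGL)$, and let $\Pi$ be the Euclidean projection onto $Z$. The extragradient method of Korpelevich [5] is

$$
\hat z^k=\Pi\big(z^k+hX(z^k)\big),\qquad z^{k+1}=\Pi\big(z^k+hX(\hat z^k)\big). \tag{1.2}
$$

For smooth convex–concave functions it converges whenever $h$ is small. Popov [6] and Nemirovski [7] gave optimistic and non-Euclidean variants.

The function (1.1) is not convex–concave in general, but all its stationary points on $Z$ are saddle points. In [8], Daskalakis et al. showed that it can violate the Minty condition, observed convergence in experiments, and asked whether (1.2) with a constant step has last-iterate convergence for ratio games [8, Open Problem 1]. Convergence results have since been obtained under a weak Minty condition [9], with a slowly updated value estimate [10], and with rescaled gradients when one player controls the denominator [11]. Hsieh et al. [12] found spurious attractors for other nonconvex–nonconcave functions. To our knowledge, the question of [8] has remained open.

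In this paper, we first prove a trapping theorem based on a $1:3$ resonance. Next we show that, for $n,p\ge3$ and **every** nonconstant positive $S$, there is an $R$ for which (1.2) fails for all small $h$. If $n,p\ge5$ and $\max S_{ij}<2\min S_{ij}$, one $R$ defeats all $h>0$. Here failure means that the gap stays bounded away from zero for an open set of starting points. We then give a counterexample for dual-averaging methods with arbitrary regularizers. Finally, we give a convergent modification of (1.2) for smooth convex problems.

## 2. Theorems of trapping

In this section, $Z$ is any nonempty compact convex set in a Euclidean space, $N_Z(z)$ is its normal cone at $z$, and $X$ is a Lipschitz vector field on $Z$. Interiors and neighbourhoods are relative to $Z$. It is known [13] that

$$
\dot z\in X(z)-N_Z(z) \tag{2.1}
$$

has a unique Lipschitz solution $\Phi_t(z^0)$, $t\ge0$, from each $z^0\in Z$, and that it is continuous in $(t,z^0)$. For almost every $t$, the velocity is orthogonal to $N_Z(z)$. Hence the normal term in (2.1) has norm at most $|X(z)|$.

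**Definition 2.1.** A sequence in $Z$ is a *$\delta$-scheme* if

$$
z^{k+1}=\Pi\big(z^k+h_k(X(z^k)+r^k)\big),\qquad 0<h_k\le\delta,\quad |r^k|\le\delta .
$$

The Arrow–Hurwicz, extragradient, Popov and proximal point methods evaluate $X$ within $O(h_k)$ of $z^k$. They are therefore $\delta$-schemes when all their steps are small enough.

**Definition 2.2.** A nonempty compact set $B\subset Z$ is a *trap* if $\Phi_T(B)\subset\operatorname{int}B$ for some $T>0$. Its *trace* is the compact set $\bigcup_{0\le t\le T}\Phi_t(B)$.

The first theorem is a form of the familiar persistence of attractors under discretization (compare [12]).

**Theorem 2.1.** *Let $B$ be a trap and $O$ a neighbourhood of its trace. For small $\delta>0$, every $\delta$-scheme starting in $B$ stays in $O$. If $\sum h_k=\infty$, it returns to $\operatorname{int}B$.*

**Proof.** Let $y(t)$ interpolate the points $z^k$ linearly at the times $t_k=\sum_{l<k}h_l$, and let $z(t)=\Phi_t(z^0)$. On $(t_k,t_{k+1})$, the vector $X(z^k)+r^k-\dot y$ is uniformly bounded and belongs to $N_Z(z^{k+1})$. Also, $y$ is within $O(\delta)$ of $z^k$ and $z^{k+1}$. The definition of the normal cone gives

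$$
\tfrac{d}{dt}|y-z|^2\le C|y-z|^2+C\delta .
$$

Thus $|y-z|=O(\sqrt\delta)$ for $t\le T+1$, uniformly over all schemes. For small $\delta$, the iterates stay in $O$ up to the first index with $t_k\ge T$, and that iterate lies in $\operatorname{int}B$. We repeat the argument from there. □

The next theorem is the main tool. For $\xi,\eta\in\mathbb R^2$, write $z_j=\xi_j+i\eta_j$ and

$$
V=\frac{\xi_1\eta_1+(3+\nu\varepsilon^2)\xi_2\eta_2}{D},\qquad D=1+\varepsilon(a^T\xi+b^T\eta)+\varepsilon^2\xi^T\Gamma\eta . \tag{2.2}
$$

**Theorem 2.2.** *Let $a,b\in\mathbb R^2$ and $\Gamma\in\mathbb R^{2\times2}$ depend smoothly on $\varepsilon$, with $a_1a_2\ne b_1b_2$ at $\varepsilon=0$. Let $Z_\varepsilon\subset\mathbb R^4$ be a compact convex set on which $D>0$, and which coincides with $\{\xi_1\ge-1,\ \eta_2\ge-1\}$ in the region $|z_1|,|z_2|<3$. Then there is $\nu\in\mathbb R$ such that, for all small $\varepsilon>0$, the field $(-\nabla_\xi V,\nabla_\eta V)$ has a trap in $Z_\varepsilon$ whose trace avoids the origin.*

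**Proof.** We show that two oscillations amplify each other, while the two constraints limit their amplitudes. All estimates are made in the region $|z_1|,|z_2|<3$.

*Step 1: normal form.* We use the classical method of normal forms [14]. Change time by $ds=dt/D$, and denote $d/ds$ by a prime. Put

$$
\sigma=(1,3),\qquad m=a-ib,\qquad \Gamma^\pm=\tfrac12(\Gamma\pm\Gamma^T),\qquad N=\xi_1\eta_1+3\xi_2\eta_2 .
$$

Then (2.1) becomes

$$
z_j'=i\sigma_jz_j+\varepsilon m_jN+\varepsilon^2H_j+O(\varepsilon^3)+n_j\ell_j, \tag{2.3}
$$

where

$$
H_j=i\nu\delta_{j2}z_2-m_jN\operatorname{Re}(m_1z_1+m_2z_2)+iN(\Gamma^-\bar z-\Gamma^+z)_j .
$$

The last term of (2.3) is the reaction of the constraints. Here $n_1=1$, $n_2=i$, the functions $\ell_j\ge0$ are uniformly bounded, and $\ell_j=0$ unless $\operatorname{Re}(\bar n_jz_j)=-1$. We omit this term until Step 3.

Give $z_j$ the frequency $\sigma_j$ and $\bar z_j$ the frequency $-\sigma_j$, and add frequencies in products. Then $N=\sum_\omega N_\omega$, summed over $\omega\in\{\pm2,\pm6\}$, where

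$$
N_2=\frac{z_1^2}{4i},\qquad N_6=\frac{3z_2^2}{4i},\qquad N_{-\omega}=\overline{N_\omega}.
$$

The substitution

$$
z_j=w_j+\varepsilon P_j(w),\qquad P_j=m_j\sum_\omega\frac{N_\omega}{i(\omega-\sigma_j)},
$$

removes the term of order $\varepsilon$ and adds $m_j\sum_l\sigma_l\operatorname{Im}(w_lP_l)$ to $H_j$. The coefficient of $\varepsilon^2$ is now

$$
i\nu\delta_{j2}w_2+m_jW+iN(\Gamma^-\bar w-\Gamma^+w)_j,\qquad
W=-\sum_{l,\omega}\frac{\omega}{\omega-\sigma_l}\operatorname{Re}(m_lw_lN_\omega).
$$

A second substitution of the same kind, of order $\varepsilon^2$, removes from the $j$th equation all monomials whose frequency differs from $\sigma_j$. The parts of $W$ with frequencies $1$ and $3$ are, respectively,

$$
-\tfrac13\bar m_1\bar w_1N_2-\tfrac15m_2w_2N_{-2},\qquad -m_1w_1N_2-\tfrac13\bar m_2\bar w_2N_6 .
$$

With $\gamma=\Gamma^+_{12}$, the surviving terms containing $\Gamma$ are $-i\gamma w_2N_{-2}$ for $j=1$ and $-i\gamma w_1N_2$ for $j=2$. We have thus found coordinates $w$, which are $O(\varepsilon)$-close to $z$ in the $C^1$ norm, such that

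$$
\begin{aligned}
w_1'&=iw_1+\varepsilon^2\big(\tfrac{i}{12}|m_1w_1|^2w_1+\beta w_2\bar w_1^2\big)+O(\varepsilon^3),\\
w_2'&=3iw_2+\varepsilon^2\big(i\nu w_2+\tfrac i4|m_2w_2|^2w_2+\alpha w_1^3\big)+O(\varepsilon^3),
\end{aligned} \tag{2.4}
$$

where

$$
\alpha=-\frac\gamma4+\frac{i\,m_1m_2}{4},\qquad \beta=\frac\gamma4-\frac{i\,m_1m_2}{20}.
$$

From now on, these coefficients are evaluated at $\varepsilon=0$. This changes only the remainders in (2.4).

*Step 2: choice of $\nu$.* Write $w_j=\rho_je^{i\vartheta_j}$ and $\psi=\vartheta_2-3\vartheta_1$ modulo $2\pi$. For $\rho_1,\rho_2$ near $1$, up to $O(\varepsilon^3)$,

$$
\rho_1'=\varepsilon^2\rho_1^2\rho_2\operatorname{Re}(\beta e^{i\psi}),\qquad
\rho_2'=\varepsilon^2\rho_1^3\operatorname{Re}(\alpha e^{-i\psi}),\qquad
\psi'=\varepsilon^2\Psi(\rho_1,\rho_2,\psi),
$$

where

$$
\Psi=\nu+\frac{|m_2|^2\rho_2^2-|m_1|^2\rho_1^2}{4}+\frac{\rho_1^3}{\rho_2}\operatorname{Im}(\alpha e^{-i\psi})-3\rho_1\rho_2\operatorname{Im}(\beta e^{i\psi}).
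$$

By assumption, $\operatorname{Re}(m_1m_2)=a_1a_2-b_1b_2\neq0$. Let $\mu$ be its absolute value, and let $\psi_0=\pm\pi/2$ have its sign. Then

$$
\operatorname{Re}(\beta e^{i\psi_0})=\mu/20,\qquad \operatorname{Re}(\alpha e^{-i\psi_0})=\mu/4 .
$$

Choose $\tau\in(0,1)$ so that both real parts are at least $\mu/40$ for $|\psi-\psi_0|\le2\tau$. On this interval,

$$
\partial_\psi\Psi(1,1,\psi)=-\operatorname{Re}(\alpha e^{-i\psi})-3\operatorname{Re}(\beta e^{i\psi})\le-\mu/10. \tag{2.5}
$$

Choose $\nu$ so that $\Psi(1,1,\psi_0)=0$.

*Step 3: the constraints.* Let $\kappa$ be small, let $\varepsilon\ll\kappa$, and put

$$
B=\{z\in Z_\varepsilon:\ |\rho_1-1|\le\kappa,\ |\rho_2-1|\le\kappa,\ |\psi-\psi_0|\le\tau\}.
$$

This set is nonempty, since points with $\rho_1=\rho_2=1-\kappa$ are feasible. Define $B'$ in the same way with $2\kappa$ and $2\tau$. Consider a solution starting in $B$, for as long as it stays in $B'$ and $s\le2\varepsilon^{-2}$. The positive constants $c,C$ below are independent of $\kappa$, $\varepsilon$ and the solution.

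Put $\ell=\ell_1+\ell_2$. The reaction adds $n_j\ell_j+O(\varepsilon\ell)$ to (2.4). If $\ell_j>0$, then $\operatorname{Re}(\bar n_jw_j)=-1+O(\varepsilon)$. In that case $\rho_j\ge1-C\varepsilon$, and the angle between $w_j$ and $-n_j$ is $O(\sqrt\kappa)$. Hence, almost everywhere,

$$
\rho_j'=\varepsilon^2A_j-(1+O(\kappa))\ell_j+O(\varepsilon\ell),\qquad c\le A_j\le C, \tag{2.6}
$$

$$
\vartheta_j'=\sigma_j+O(\sqrt\kappa),\qquad
\psi'=\varepsilon^2\big(\Psi(1,1,\psi)+O(\kappa)\big)+O(\sqrt\kappa)\,\ell . \tag{2.7}
$$

Adding the equations (2.6) gives $(\rho_1+\rho_2)'\le C\varepsilon^2-\ell/2$, so

$$
\int\ell\,ds\le C. \tag{2.8}
$$

We first bound $\rho_j$ from above. Since $\vartheta_j'\ge1/2$, every interval of length $4\pi$ contains a time at which $w_j$ points in the direction $-n_j$. At that time, feasibility gives $\rho_j\le1+C\varepsilon$. Moreover, $\rho_j'\le C\varepsilon$ by (2.6). Therefore

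$$
\rho_j\le1+\kappa+C\varepsilon\ \text{ throughout},\qquad \rho_j\le1+C\varepsilon\ \text{ for }s\ge4\pi. \tag{2.9}
$$

On an interval where $\rho_j<1-C\varepsilon$, we have $\ell_j=0$. Integrating (2.6) over such an interval and using (2.8), we obtain

$$
\rho_j(s)\ge\min\{1,\ 1-\kappa+c\varepsilon^2s\}-C\varepsilon . \tag{2.10}
$$

Finally, compare $\psi$ with the solution of $\bar\psi'=\varepsilon^2\Psi(1,1,\bar\psi)$ having the same initial value. By (2.7), (2.8) and Gronwall's inequality, $|\psi-\bar\psi|\le C\sqrt\kappa$. Thus (2.5) gives

$$
|\psi(s)-\psi_0|\le\tau e^{-\mu\varepsilon^2s/10}+C\sqrt\kappa . \tag{2.11}
$$

Fix $\kappa<c/2$ with $C\sqrt\kappa<\tau(1-e^{-\mu/20})$, and then take $\varepsilon$ with $C\varepsilon<\kappa/2$. By (2.9)–(2.11), the solution cannot leave $B'$ before $s=2\varepsilon^{-2}$, and it lies in $\operatorname{int}B$ for $\frac12\le\varepsilon^2s\le2$. Since $D=1+O(\varepsilon)$, the time $T=\varepsilon^{-2}$ corresponds to such an $s$. Hence $B$ is a trap, and its trace lies in $B'$. □

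## 3. Projection methods for generalized fractional programming

In this section $GL$ is given by (1.1), so that

$$
X(x,u)=\frac{\big(-(R-\theta S)u,\ (R-\theta S)^Tx\big)}{x^TSu},\qquad \theta=GL(x,u). \tag{3.1}
$$

We call a vector or matrix *constant* if all its entries are equal.

**Theorem 3.1.** *Let $S$ be any nonconstant positive $3\times3$ matrix. There are a matrix $R$, a set $B\subset\Delta_3\times\Delta_3$ with nonempty interior, and $\delta>0$ such that $GL$ has exactly one saddle point, and every $\delta$-scheme starting in $B$ satisfies*

$$
\operatorname{gap}(z^k)\ge\delta\quad\text{for all }k .
$$

**Proof.** Let $x^0$ and $u^0$ lie in the relative interiors of edges of $\Delta_3$. In the plane of the triangle, let $q_1$ be the inward unit normal and $q_2$ a unit tangent of the edge at $x^0$. Let $q_2'$ be the inward unit normal and $q_1'$ a unit tangent of the edge at $u^0$. We claim that these can be chosen so that

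$$
(q_1^TSu^0)(q_2^TSu^0)\ne\big((x^0)^TSq_1'\big)\big((x^0)^TSq_2'\big). \tag{3.2}
$$

Suppose that a column of $S$ is nonconstant. Choose $u^0$ near the corresponding vertex, so that $Su^0$ has a nonzero component parallel to the triangle. This component is parallel or perpendicular to at most one of the three edges. Taking $x^0$ on another edge makes the left side of (3.2) nonzero. If instead a row of $S$ is nonconstant, the same argument makes the right side nonzero. Reversing $q_1'$, if necessary, gives (3.2).

Put $\bar x=x^0+\varepsilon q_1$ and $\bar u=u^0+\varepsilon q_2'$, and introduce coordinates by

$$
x=\bar x+\varepsilon(\xi_1q_1+\xi_2q_2),\qquad u=\bar u+\varepsilon(\eta_1q_1'+\eta_2q_2').
$$

For small $\varepsilon$, the product of the triangles becomes a set $Z_\varepsilon$ as in Theorem 2.2. We have $x^TSu=(\bar x^TS\bar u)D$, with $D$ as in (2.2), and (3.2) says that $a_1a_2\ne b_1b_2$ at $\varepsilon=0$. Take $\nu$ and a small $\varepsilon$ from Theorem 2.2, and define $R$ by

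$$
x^TRu=(\bar x^TS\bar u)\,\varepsilon^2\big(\xi_1\eta_1+(3+\nu\varepsilon^2)\xi_2\eta_2\big).
$$

This is possible because the right side is affine in each of $x$ and $u$. Then $GL=\varepsilon^2V$, and (2.1) becomes the flow of Theorem 2.2.

The point $(\bar x,\bar u)$ is a saddle point with value $0$. Hence every saddle point satisfies $R^Tx\le0\le Ru$. As $\bar x$ and $\bar u$ are interior, this forces $\xi=\eta=0$. The gap is therefore bounded away from zero on a neighbourhood of the trace of the trap. Theorem 2.1 completes the proof. □

**Remark 3.1.** A small change of $R$ and $S$ changes $X$ and the gap uniformly little, and the change of $X$ can be absorbed in $r^k$. So the failure holds on an open set of games and does not require exact resonance. Small variable or diminishing steps are also covered.

We say that (1.2) *fails for $h$* if there is a nonempty open set of starting points on which $\operatorname{gap}(z^k)$ has a positive lower bound, independent of $k$ and of the starting point.

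**Theorem 3.2.** *Let $n,p\ge3$, and let $S$ be a nonconstant positive $n\times p$ matrix.*

(i) *There are $R$ and $h_0>0$ such that $GL$ has a unique saddle point and (1.2) fails for every $h\in(0,h_0]$.*

(ii) *If $n,p\ge5$ and $\max S_{ij}<2\min S_{ij}$, then $R$ can be chosen so that, in addition, (1.2) fails for every $h>h_0$.*

**Proof.** (i) After relabelling, the leading $3\times3$ block of $S$ is nonconstant. Take the leading block of $R$ and the trap $B$ from the proof of Theorem 3.1. Choose $h_0$ so that Theorems 2.1 and 3.1 apply to (1.2) in this small game for all $h\le h_0$. Let $Z_0=\Delta_3\times\Delta_3$ be the corresponding face of $Z$. Put

$$
R_{ij}=M\quad(j\le3<i),\qquad R_{ij}=-M\quad(i\le3<j).
$$

The entries with $i,j>3$ are arbitrary for now; they do not affect $X$ on $Z_0$. By (3.1), we can choose $M>0$ so large that, on $Z_0$, in each of the two parts of $X$, every coordinate with index above $3$ is strictly smaller than each of the first three.

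The saddle point of the small game, extended by zeros, satisfies $R^T\bar x\le0\le R\bar u$. Any saddle point $(x,u)$ thus satisfies $x^TR\bar u\le0\le\bar x^TRu$. This puts it in $Z_0$, so it is unique.

Let $x$ be supported on the first three indices, and let $v$ be a vector ordered as just described. The projection of the first three coordinates of $x+hv$ onto $\Delta_3$ has entries $(x_i+hv_i-t)_+$ for some $t$. Since these sum to $1$,

$$
t\ge h(v_1+v_2+v_3)/3>hv_l\qquad(l>3).
$$

Consequently, the projection onto the whole simplex is this same vector, extended by zeros. The extra coordinates also vanish for nearby $(x,v)$, because the last inequality is strict. The same holds for $u$.

It follows that the continuous map $z^k\mapsto z^{k+1}$ sends a neighbourhood of $Z_0$ into $Z_0$, and agrees on $Z_0$ with the map of the small game. Fix $h\le h_0$ and $z^0\in B$. By Theorem 2.1, some later iterate lies in the interior of $B$ relative to $Z_0$. The same is then true for all nearby starting points in $Z$. Continuity for the first iterates and Theorem 3.1 for the remaining ones prove (i).

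(ii) Put $R_{ij}=(-1)^{i+j}\Lambda S_{ij}$ for $i,j\in\{4,5\}$, and let the other entries with $i,j>3$ be zero. Consider a vertex $(e_i,e_j)$ with $i,j\in\{4,5\}$, where $GL=\pm\Lambda$.

Suppose that $GL=\Lambda$, and let $\Lambda\to\infty$. The $x$-part of $S_{ij}X$ has the entry $0$ at $i$, the entry $2\Lambda S_{i'j}$ at the other index $i'\in\{4,5\}$, and entries $\Lambda S_{lj}+O(1)$ elsewhere. The $u$-part has the entry $0$ at $j$, and its other entries tend to $-\infty$. When $GL=-\Lambda$, the two parts exchange roles.

Since $\max S_{ij}<2\min S_{ij}$, we can fix $\Lambda$ so that, near these four vertices, the largest coordinate of each part of $X$ has index $4$ or $5$ and exceeds the others by more than $2/h_0$. Now, for any $y$ in a simplex, $y+hv$ projects to $e_l$ whenever $h(v_l-v_{l'})\ge2$ for all $l'\ne l$. So if $h\ge h_0$ and $z^0$ is near one of the four vertices, all later iterates are among these vertices. None of them is a saddle point. As $h_0$ does not depend on $\Lambda$, part (i) still holds. □

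**Corollary 3.1.** *Let $n,p\ge3$, and let $S$ be positive. The following are equivalent.*

(a) *For every $R$ and all sufficiently small $h>0$, the method (1.2) converges to a saddle point from every starting point.*

(b) *$S$ is constant.*

**Proof.** If $S$ is constant, $GL$ is bilinear on $Z$ and [5] applies. Otherwise use Theorem 3.2(i). □

**Remark 3.2.** In [8], the entries of $R$ lie in $[-1,1]$ and the denominator is at least $\zeta$. Multiplying $R$ by a positive number only rescales $h$. Theorem 3.2(ii) therefore answers Open Problem 1 of [8] negatively for every $\zeta\in(0,1)$, with all entries of $S$ in $[\zeta,1]$, even if the step may depend on the game. We do not decide the cases $n=2$ or $p=2$.

## 4. Regularized methods for generalized fractional programming

The preceding construction uses the Euclidean projection. We now treat methods that accumulate gradients in score vectors and then pass to the simplex through a regularizer.

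**Definition 4.1.** A map $Q:\mathbb R^3\to\Delta_3$ is a *choice map* if $Q_l(y)\to0$, uniformly, as $\max_iy_i-y_l\to\infty$, for each $l$.

For every continuous strictly convex function $r$ on $\Delta_3$, the map $Q(y)=\arg\max_x\{y^Tx-r(x)\}$ is a choice map. Indeed, $(\max_iy_i-y_l)Q_l(y)\le\max r-\min r$.

Given choice maps $Q,Q'$ and numbers $\alpha,\beta,H>0$, consider

$$
\begin{aligned}
x^k&=Q(y^k+r^k), & y^{k+1}&=y^k-\alpha h_k\nabla_xGL(x^k,u^k),\\
u^k&=Q'(v^k+\tilde r^k), & v^{k+1}&=v^k+\beta h_k\nabla_uGL(x^k,u^k),
\end{aligned} \tag{4.1}
$$

where $0<h_k\le H$, $\sum h_k=\infty$, and $r^k,\tilde r^k$ are arbitrary vectors of norm at most $H$. These vectors allow extrapolation. In particular, (4.1) includes the optimistic multiplicative weights method and the entropic mirror-prox method [7].

**Theorem 4.1.** *Let $c\in[1,2]^3$ be nonconstant, and consider* (P) *with*

$$
K=\Delta_3,\qquad f_j(x)=c^Tx-c_jx_j,\qquad g_j(x)=c^Tx\qquad(j=1,2,3),
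$$

*so that $\min\varphi=2/3$ and $\max\varphi=1$. For any $Q,Q',\alpha,\beta,H$, there is a nonempty open set of initial scores $(y^0,v^0)$ from which every sequence (4.1) satisfies $\varphi(x^k)\to1$. Moreover, the averages of the $x^k$ with weights $h_k$ do not converge.*

**Proof.** With $\tilde x_l=c_lx_l/c^Tx$, we have $\varphi(x)=1-\min_l\tilde x_l$ and

$$
-\partial_{x_l}GL=\frac{c_l}{c^Tx}(u_l-u^T\tilde x),\qquad \partial_{u_l}GL=u^T\tilde x-\tilde x_l. \tag{4.2}
$$

*Step 1: the motion of large scores.* Consider the inclusion

$$
(\dot y,\dot v)\in\operatorname{conv}\big\{(-\alpha\nabla_xGL,\beta\nabla_uGL)(x,u):\ \operatorname{supp}x\subset\arg\max y,\ \operatorname{supp}u\subset\arg\max v\big\}. \tag{4.3}
$$

Define the deficits $P_l=(\max y-y_l)/(\alpha c_l)$ and $U_l=(\max v-v_l)/\beta$. Coordinate indices are read modulo $3$. In *phase $(i,j)$*, the unique largest scores are $y_i$ and $v_j$. By (4.2):

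- In phase $(j,j)$, for both $l\ne j$, $P_l$ grows at rate $1/c_j$ and $U_l$ falls at rate $1$.
- In phase $(j,j+1)$, $P_{j+1}$ falls at rate $1/c_j$, $U_j$ grows at rate $1$, and the other deficits are constant.

Suppose that phase $(j,j)$ begins with

$$
P_{j-1}=P_j=U_j=0,\quad P_{j+1}=\frac{s_{j-1}}{c_{j-1}},\quad U_{j+1}=s_j,\quad U_{j+2}=s_j+s_{j+1}, \tag{4.4}
$$

where $s_{j-1},s_j,s_{j+1}>0$. It lasts for time $s_j$. Phase $(j,j+1)$ follows and lasts for time $\mu_js_{j-1}+s_j$, where $\mu_j=c_j/c_{j-1}$. Then (4.4) holds for $j+1$, with

$$
s_{j+2}=\mu_js_{j-1}+s_j-s_{j+1}. \tag{4.5}
$$

Near the first change of phase, every velocity allowed by (4.3) has $\dot v_{j+1}-\dot v_j=\beta$. Near the second, it has $\dot y_{j+1}-\dot y_j\ge\alpha/2$. Ties are therefore instantaneous. So the path just described is the unique solution of (4.3), as long as the $s_j$ are positive.

*Step 2: an expanding cycle.* By (4.5), $(s_3,s_4,s_5)^T=A(s_0,s_1,s_2)^T$, where

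$$
A=\begin{pmatrix}\mu_1&1&-1\\-\mu_1&\mu_2-1&2\\2\mu_1&2-\mu_2&\mu_3-3\end{pmatrix}.
$$

Put $M_\pm=\sum_{j=1}^3\mu_j^{\pm1}$. Since $\mu_1\mu_2\mu_3=1$, the characteristic polynomial of $A$ is

$$
\chi(t)=t^3-(M_+-4)t^2+(M_--M_+-1)t-1 .
$$

As $c$ is nonconstant, the arithmetic–geometric mean inequality gives $M_\pm>3$. Both sums are convex in each $c_j$, so checking the vertices of $[1,2]^3$ gives $M_\pm\le7/2$. Reversing the order of the indices exchanges $M_+$ and $M_-$, so we may assume that $M_+\ge M_-$. Then

$$
\chi(1)=3-2M_++M_-<0,\qquad \chi(\tfrac32)=\tfrac{79}8-\tfrac{15}4M_++\tfrac32M_->0 .
$$

Thus $A$ has an eigenvalue $\lambda\in(1,3/2)$.

The other two eigenvalues have product $1/\lambda$ and negative sum. If they are not real, their modulus is less than $1$. If they are real, they are negative, and $\chi(-1)=3-M_-<0$ puts them on the same side of $-1$. They then lie in $(-1,0)$.

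A real eigenvector $s^*$ for $\lambda$ generates a solution of (4.5) with $s_{j+3}=\lambda s_j$. Adding two consecutive equations (4.5) gives

$$
(2\lambda-\mu_j)s_{j-1}=(1+\mu_{j+1}-\lambda)s_j .
$$

Both coefficients are positive, because $\mu_j\in[1/2,2]$. Hence we may take $s^*>0$.

*Step 3: the discrete method.* Regard $y$ and $v$ modulo constant vectors. At time $t$ into phase $(1,1)$,

$$
P_2=s_0/c_0+t/c_1,\quad P_3=t/c_1,\quad U_2=s_1-t,\quad U_3=s_1+s_2-t .
$$

So $s=(s_0,s_1,s_2)$ and $t$ are linear coordinates on the score space. Write

$$
s=as^*+b,\qquad t=as_1^*/2+t',
$$

where $b$ lies in the invariant plane of the two smaller eigenvalues. Choose a norm on this plane with $\|Ab\|\le\|b\|$. For a small $\kappa>0$, let

$$
\mathcal C=\{(a,b,t'):\ a>0,\ \|b\|\le\kappa a,\ |t'|\le\kappa a\}.
$$

By Steps 1 and 2, the solution of (4.3) from $(1,b,t')\in\mathcal C$ makes one round and reaches $(\lambda,Ab,0)$ in bounded time. These endpoints form a compact subset of $\operatorname{int}\mathcal C$. During the round, $\max y-\min y$ is bounded away from zero.

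Now start (4.1) at $(a,b,t')\in\mathcal C$. Interpolate the scores linearly at the times $\sum_{l<k}h_l$, and divide both time and scores by $a$. The resulting paths are uniformly Lipschitz. By Definition 4.1 and the bounds on $h_k,r^k,\tilde r^k$, each of their limits as $a\to\infty$ solves (4.3). By uniqueness and compactness, they approximate the round just described uniformly.

Hence there are $a_0,c'>0$ with the following property. Whenever an iterate lies in $\mathcal C$ with $a\ge a_0$, a later iterate lies in $\mathcal C$ with first coordinate at least $(1+\lambda)a/2$, and $\max y^k-\min y^k\ge c'a$ in between. By induction, $\max y^k-\min y^k\to\infty$ from every point of $\mathcal C$ with $a\ge a_0$. Thus $\min_lx^k_l\to0$, and $\varphi(x^k)\to1$.

Finally, the rounds grow geometrically. Each late round therefore contains an interval on which $x^k$ is close to $e_1$ and another on which it is close to $e_2$, both of length at least a fixed fraction of the total elapsed time. If the weighted averages converged, the averages over these intervals would have the same limit. This is impossible. □

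**Remark 4.1.** The expanding cycle is modelled on Shapley's example [15] for fictitious play in a game that is not zero-sum. Here the game is zero-sum, and the substitution $x\mapsto\tilde x$ even turns (P) into a linear program. The ratio $\alpha/\beta$ of the two step sizes is arbitrary, although the open set depends on it.

## 5. A convergent saddle-point type method

Let $L_\theta(x,u)=u^T(F(x)-\theta G(x))$ and $X_\theta=(-\nabla_xL_\theta,\nabla_uL_\theta)$. The saddle-point theorem of [3] rests on $L_\theta$ at the single level $\theta=\bar\theta$. The field $X$, in contrast, is a positive multiple of $X_\theta$ at the oscillating level $\theta=GL(x,u)$. Making the level monotone removes the difficulty.

**Lemma 5.1** [5]. *Let $L$ be convex–concave on a product of nonempty compact convex sets, with an $\ell$-Lipschitz gradient. For $0<h<1/\ell$, its extragradient map does not increase the distance to any saddle point, and the iterates of this map converge to a saddle point.*

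**Theorem 5.1.** *Suppose that the $f_j$ are convex and the $g_j$ are concave, all with Lipschitz gradients. Suppose also that all $f_j\ge0$ or all $g_j$ are affine. Let $\ell$ be a Lipschitz constant of $X_\theta$ for $\theta\in[\min\varphi,\max\varphi]$, and let $0<h<1/\ell$. In the $k$th step of (1.2), replace $X$ by $X_{\theta_k}$, where*

$$
\theta_k=\min_{l\le k}\varphi(x^l).
$$

*Then $\operatorname{gap}(z^k)\to0$ from every starting point.*

**Proof.** The levels decrease to some $\theta\ge\bar\theta$, and $L_\theta$ is convex–concave. Let $T$ be its extragradient map and $\Sigma$ its set of saddle points. By Lemma 5.1 and Dini's theorem, $\operatorname{dist}(T^mz,\Sigma)\to0$ uniformly in $z$ as $m\to\infty$. For fixed $m$, we have $|z^{k+m}-T^mz^k|\to0$, since $\theta_k\to\theta$. Hence every cluster point $(x,u)$ of the iterates lies in $\Sigma$.

Since $\varphi(x^k)\ge\theta$, we have $\varphi(x)\ge\theta$, so the saddle value of $L_\theta$ is nonnegative. It is nonpositive because $\theta\ge\bar\theta$. Thus $L_\theta(x,u')\le0\le L_\theta(x',u)$ for all $x',u'$. Dividing by the denominators shows that $(x,u)$ is a saddle point of $GL$. Continuity of the gap completes the proof. □

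**Remark 5.1.** The level update is of Dinkelbach type [16]. Slowly varying levels were used before in [10] for Markov games and in [17] for congestion games.
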